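\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{A Localized Phase of the $k$--Body Embedded Gaussian Unitary
Ensemble for Bosons at High Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $m$ bosons in $l$ degenerate levels with a Gaussian random
$k$--body interaction of unitary symmetry. The rank $k\ge2$ is fixed,
$l\to\infty$, and the density $m/l$ exceeds a large constant. This
includes the two--body ensemble in the thermodynamic limit. We prove
that, with high probability, each end of the spectrum carries a
localized phase covering a fixed fraction of the spectral range. Every
eigenvector in this phase is a Bose condensate: up to an amplitude
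exponentially small in $m$, nearly all particles occupy one orbital.
Exponentially many almost orthogonal orbitals occur. We also prove that
level repulsion fails in this phase, in the sense that the expected
number of small spacings is at least linear in their size. In contrast,
all but an exponentially small fraction of the eigenvectors of the whole
spectrum have a small condensate fraction. The proofs rest on an analysis
of the coherent--state energy landscape, which is a spin glass on complex
projective space.
\end{abstract}

\section{Introduction}
\label{int}

The embedded ensembles of Mon and French~\cite{mon} replace the full
random matrix of Wigner and Dyson by a random interaction of rank $k$
among $m$ particles in $l$ single--particle levels. The basic question
is how much of canonical random--matrix theory (RMT) survives for small
$k$, above all for $k=2$. Do the levels repel? Do the eigenvectors spread
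over the available Fock space, or can they localize, as Altshuler
{\it et al.}~\cite{alt} proposed for electrons in a quantum dot?

Asaga, Benet, Rupp and Weidenm\"uller~\cite{asa} found that bosons depart
from RMT in the dense limit, where $m\to\infty$ at fixed $k$ and $l$. For
$l=2$ they observed overlapping picket--fence spectra and eigenfunctions
localized in Fock space. They left open what happens when $l$ grows while
$m/l$ stays large. The two--level system was later recognized as
integrable~\cite{bjl}, and simulations with more levels showed RMT
fluctuations~\cite{cha}. Analytical work at large $l$ has dealt mainly
with averages such as the level density; see Ref.~\cite{tal} for a recent
example. One might conclude that localization is a peculiarity of very
few levels. We prove that it is not.

We treat the unitary ensemble BEGUE($k$) with any fixed $k\ge2$. Given a
small $\epsilon>0$, we let $l\to\infty$ with $m\ge\rho_0l$, where $\rho_0$
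is a large constant depending on $k$ and $\epsilon$. Our results are:
(i)~With high probability, there is a window at each end of the spectrum,
covering a fixed fraction of the spectral range, in which {\it every}
eigenvector is localized in Fock space. All but $3\epsilon m$ particles
occupy a single orbital, up to an amplitude $e^{-cm}$. At least $e^{cl}$
almost orthogonal orbitals occur (Theorem~\ref{T1}).
(ii)~Level repulsion fails in these windows. If level number $J$ typically
lies in the window, then the expected proportion of the first $3J$
spacings that are smaller than $s/J$ is at least a constant times $s$, for
$s\le1$ and down to scales far below the inverse matrix dimension
(Theorem~\ref{T2}).
(iii)~With high probability, all but a fraction $e^{-cl}$ of the
eigenvectors have mean occupation at most $\epsilon m$ in every orbital
(Theorem~\ref{T3}).

The reason for (i) is a comparison of two exponents. The amplitude for
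tunneling between two condensates is $e^{-cm}$. The dimension of Hilbert
space is only about $e^{l\log(m/l)}$. At high density, tunneling is
therefore too weak to mix the levels.

Localization by extensive barriers was predicted for quantum spin glasses
by Laumann, Pal and Scardicchio~\cite{lps} and by Baldwin
{\it et al.}~\cite{bal}, who also argued that the levels of different
clusters do not repel. Manai and Warzel~\cite{man} proved localization of
low--lying states in the quantum random energy model, which has
exponentially many random parameters. The closest rigorous work is that of
Yin, Nandkishore and Lucas~\cite{yin}. They constructed few--body
Hamiltonians, small perturbations of classical error--correcting codes,
whose eigenstates are all localized below a non--zero energy density. We
take from them the scheme of Section~\ref{loc}: decay under a barrier,
followed by the exclusion of resonances. They did not prove a complementary
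result at high energy. Our Hamiltonian is a standard ensemble with no
dominant diagonal part, and its barriers have to be found. We find them by
adapting methods developed for real spherical spin
glasses~\cite{abc,sub,hua}. Result (ii) needs a further argument, which
counts level crossings and uses no information on the spectrum built on a
single condensate. To our knowledge none of (i)--(iii) was known for an
embedded ensemble of fixed rank $k\ge2$ with $l\to\infty$.

Section~\ref{def} fixes the notation, and Section~\ref{coh} reduces
expectation values to a classical energy function. The landscape of this
function is analyzed in Section~\ref{lan}. Results (i), (ii) and (iii) are
stated precisely and proved in Sections~\ref{loc}, \ref{sta}
and~\ref{hig}. Section~\ref{con} lists what remains open. An elementary
inequality is proved in the Appendix.

\section{Definitions and Preliminaries}
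\label{def}

The Hilbert space is the $m$th symmetric power of $\mathbb{C}^l$, of
dimension $N=\binom{l+m-1}{m}$. Let ${\cal B}^\dagger_\alpha$ create the
normalized $k$--boson basis state $\alpha$. The ensemble BEGUE($k$) of
Ref.~\cite{asa} is
$V_k=\sum_{\alpha,\alpha'}v_{\alpha\alpha'}{\cal B}^\dagger_\alpha
{\cal B}_{\alpha'}$, where $v$ is a GUE matrix with
$\E|v_{\alpha\alpha'}|^2=1$. We put
\begin{equation}
p=2k,\qquad n=2(l-1),\qquad H=\sqrt n\,\binom mk^{-1}V_k .
\end{equation}
In these units the spectral range is of order $n$. The eigenvalues of $H$
are $\lambda_1\ge\dots\ge\lambda_N$. Since $H$ and $-H$ have the same law,
we discuss only the upper end of the spectrum.

An {\it orbital} is a unit vector $z\in\mathbb{C}^l$ up to a phase. The
orbitals form the projective space ${\cal Z}$, of real dimension $n$, with
distance $\arccos|\langle z,w\rangle|$ and invariant probability measure
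$dz$. The {\it overlap} is $\Omega(z,w)=|\langle z,w\rangle|^2$. The
operator $\hat m_z$ counts the bosons in the orbital $z$. The
{\it condensate fraction} of a normalized state $\psi$ is
$\max_z\langle\psi|\hat m_z|\psi\rangle/m$.

Let $|z^m\rangle=z^{\otimes m}$. An operator $A$ is determined by its
{\it symbol} $\langle z^m|A|z^m\rangle$. The symbols of Hermitian $d$--body
operators form a space ${\cal P}_d\subset{\cal P}_{d+1}$ of functions on
${\cal Z}$. They are the real polynomials of degree $d$ in $z$ and degree
$d$ in $\bar z$. We write $\hat f$ for the operator with symbol $f$, and
$\|f\|=\max_{\cal Z}|f|$. By polarization, the derivatives of
$f\in{\cal P}_d$, viewed as multilinear forms, are bounded by $C_d\|f\|$,
uniformly in $l$. We have $H=n\hat h$ with
\begin{equation}
\label{cov}
h(z)=n^{-1/2}\langle z^{\otimes k},v\,z^{\otimes k}\rangle,\qquad
\E\,h(z)h(w)=\frac1n\,\Omega(z,w)^k .
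\end{equation}

The constants $\zeta,a,b,E_0>0$ are defined by
\begin{equation}
\label{zeta}
\begin{gathered}
(1+\zeta)\log(1+\zeta)=\zeta+\zeta^2/p,\\
a=[p(1+\zeta)]^{-1/2},\qquad b=a\zeta,\qquad E_0=pa+b .
\end{gathered}
\end{equation}
The Appendix shows that $\zeta$ is unique and that $\zeta\ge2p-4$. The
number $E_0$ is the ground--state energy of the real spherical $p$--spin
model~\cite{abc}. For $k=2$ it is about $1.794$.

Throughout, $l$ is large and $m\ge\rho_0l$. Positive constants $c,C$ may
depend on $k$ and on the small parameters $\epsilon,\eta,\dots$, but never
on $l$, $m$ or $\rho_0$. The constant $\rho_0$ is chosen after all of them.

We use three standard facts on centered Gaussian fields $X,Y$ on a compact
set~\cite{adl}. If $\E(X_x-X_y)^2\le\E(Y_x-Y_y)^2$ for all $x,y$, then
$\E\max X\le\E\max Y$ (Sudakov--Fernique). If in addition the variances
agree, then $\max Y$ dominates $\max X$ stochastically (Slepian). Finally,
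an $L$--Lipschitz function $F$ of independent standard Gaussians obeys
$\E e^{s(F-\E F)}\le e^{s^2L^2/2}$ (concentration). This applies to
$\max X$, with $L^2$ the largest variance of $X$.

\section{Coherent--State Representation}
\label{coh}

The Husimi measure of a normalized state $\psi$ is the probability measure
$d\mu_\psi(w)=N|\langle w^m|\psi\rangle|^2dw$. Let $\psi_{\bf m}$ be the
components of $\psi$ in the occupation--number basis,
${\bf m}=(m_1,\dots,m_l)$. Integration over the phases of the $w_j$ shows
that, under $\mu_\psi$, the vector $(|w_j|^2)$ follows the mixture of the
Dirichlet laws with parameters $(m_j+1)$ and weights $|\psi_{\bf m}|^2$.

In particular, $\Omega(z,\cdot)$ follows the mixture of the laws
${\rm Beta}(j+1,m+l-1-j)$, weighted with the probability that
$\hat m_z=j$. This Beta law is that of an order statistic of $m+l-1$
uniform variables. For $l/m\le\epsilon/2$, Hoeffding's inequality
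therefore gives, for the $j$th component,
\begin{equation}
\label{beta}
\Pr\{|\Omega(z,\cdot)-j/m|\ge\epsilon\}\le2e^{-\epsilon^2m/2}.
\end{equation}

Let ${\cal L}_f$ be the derivative along the flow
$i\dot z=\partial f/\partial\bar z$. The next lemma identifies $l/m$ as
the effective Planck constant. Part (a) is a form of the quantum de
Finetti theorem; compare Ref.~\cite{lnr}.

\begin{lemma}
\label{L1}
Let $f,g\in{\cal P}_d$, let $m\ge C_dl$, and let $\psi$ be normalized.

(a) $|\langle\psi|\hat f|\psi\rangle-\int f\,d\mu_\psi|\le C_d\|f\|\,l/m$.
In particular $\|\hat f\|\le2\|f\|$.

(b) If $\psi$ is an eigenvector of $\hat f$, then
$|\int{\cal L}_fg\,d\mu_\psi|\le C_d\|f\|\|g\|\,l/m$.
\end{lemma}

\begin{proof}
(a) The operator $N\int f(w)|w^m\rangle\langle w^m|dw$ has expectation
value $\int f\,d\mu_\psi$ and symbol
${\cal A}f(z)=N\int\Omega(z,w)^mf(w)dw$. The map ${\cal A}$ commutes with
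$U(l)$. It preserves ${\cal P}_d$ because $L^2({\cal Z})$ is multiplicity
free. Its kernel is a probability measure, symmetric about $z$, under which
$1-\Omega(z,\cdot)$ has mean $(l-1)/(m+l)$. Taylor's formula gives
$\|{\cal A}f-f\|\le C_d\|f\|\,l/m$. Hence ${\cal A}$ is invertible on
${\cal P}_d$, and ${\cal A}^{-1}$ obeys a bound of the same form. The claim
follows from
$\langle\psi|\hat f|\psi\rangle=\int{\cal A}^{-1}f\,d\mu_\psi$.

(b) Fix $z$. Let $g_j$ be $1/j!$ times the tensor of $j$th antiholomorphic
derivatives of $g$ at $z$ in the directions orthogonal to $z$, and define
$f_j$ likewise. Then $\hat g|z^m\rangle$ is the symmetrization of
$\sum_{j\le d}z^{\otimes(m-j)}\otimes g_j$, so that
\[
\langle z^m|\hat f\hat g|z^m\rangle
=\sum_{j=0}^d\binom mj^{-1}\langle f_j,g_j\rangle .
\]
In the symbol of $im[\hat f,\hat g]$ the term $j=0$ cancels, and the term
$j=1$ equals ${\cal L}_fg$. Fixing $j-1$ indices of the tensor shows that
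$\langle g_j,g_j\rangle\le C_dl^{j-1}\|g\|^2$. The remaining terms are thus
at most $C_d\|f\|\|g\|\,l/m$. The symbol lies in ${\cal P}_{2d}$, and the
commutator has zero expectation value in $\psi$. Now apply (a).
\end{proof}

\section{The Energy Landscape}
\label{lan}

We show that the top of the landscape $h$ consists of exponentially many
small, almost orthogonal islands. The covariance~(\ref{cov}) is not a
function of the real scalar product. The theorems of
Refs.~\cite{abc,sub,hua} therefore do not apply, and we give full proofs.

\subsection{Counting of Maxima}

Let $\sigma$ be the semicircle law of variance $p(p-1)$. By
Eq.~(\ref{zeta}), $pE_0=a^{-1}+p(p-1)a$ and $p(p-1)a^2<1$. Hence
$4\gamma:=pE_0-2\sqrt{p(p-1)}>0$, and
\[
\int\frac{d\sigma(x)}{pE_0-x}=a,\qquad
\int\log(pE_0-x)\,d\sigma(x)=\tfrac12p(p-1)a^2-\log a .
\]
Inserting Eq.~(\ref{zeta}), we find that
\begin{equation}
\Theta(u)=\tfrac12(1-\log p-u^2)+\int\log(pu-x)\,d\sigma(x)
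\end{equation}
vanishes at $u=E_0$.

Let $e$ be the first basis vector of $\mathbb{C}^l$. The value and the
gradient of $h$ at $e$ are given by the entries of $v$ that couple
$e^{\otimes k}$ to itself and to the states with one excited particle. Let
$h'$ be the part of $h$ due to all other entries. These three objects are
independent, and the gradient has covariance $p/n$ times the identity.
Conditioned on a critical point of height $u$ at $e$, the field is
\begin{equation}
h_u=u\,\Omega(e,\cdot)^k+h',\qquad \Hess h_u(e)=M-pu,\qquad M=\Hess h'(e).
\end{equation}
Write points of ${\cal Z}$ as $(q,\sqrt t\,x)$, with $0\le q\le1$,
$t=1-q^2$, and $x$ a unit vector in $\mathbb{C}^{l-1}=\mathbb{R}^n$. At
fixed $q$, the covariance of $h'$ is
\begin{equation}
\label{band}
\frac1n\Bigl[\,|q^2+t\langle x,y\rangle|^p-q^{2p}
-pq^{2p-2}t\re\langle x,y\rangle\Bigr].
\end{equation}
The terms of order $t^2$ give
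\[
\E\,M(x,x)M(y,y)=\frac{2p}{n}\Bigl[(p-2)(\re\langle x,y\rangle)^2
+|\langle x,y\rangle|^2\Bigr].
\]
Thus $M$ is the sum of a GOE matrix and the real form of an independent GUE
matrix, with semicircle laws of variances $p(p-2)$ and $p$. The two are
asymptotically free~\cite{agz}, so the spectral distribution of $M$ tends
to $\sigma$. Moreover
$\E[M(x,x)-M(y,y)]^2\le4p(p-1)|x-y|^2/n$. Sudakov--Fernique comparison with
a linear field yields
\begin{equation}
\label{top}
\E\,\lambda_{\max}(M)\le2\sqrt{p(p-1)}=pE_0-4\gamma .
\end{equation}

By a {\it maximum} we mean a critical point with negative definite Hessian.
Almost surely, every local maximum of $h$ is of this kind. Define a measure
$\nu$ on pairs $(h,z)$ by $\int F\,d\nu=\E\sum_zF(h,z)$, where $z$ runs
over the maxima of $h$. For measurable, unitarily invariant $F\ge0$, the
Kac--Rice formula~\cite{adl} reads
\begin{equation}
\label{KR}
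\begin{gathered}
\int F\,d\nu=c_n\int\E\bigl[\omega(u)F(h_u,e)\bigr]du,\\
\omega(u)=e^{-nu^2/2}\det(pu-M)\,{\bf 1}\{M<pu\}.
\end{gathered}
\end{equation}
In our finite--dimensional setting this is the coarea formula on the set
$\{(v,z):\nabla h(z)=0\}$. The volume of ${\cal Z}$ is $\pi^{n/2}/(n/2)!$,
so $c_n=(e/p)^{n/2}e^{o(n)}$, where $e$ now denotes Euler's number.

The function $\varphi(x)=\log\max(pu-x,\gamma)$ is Lipschitz. Hence
$\tr\varphi(M)$ is a $C$--Lipschitz function of standard Gaussians. It
bounds $\log\det(pu-M)$ from above. Concentration gives, uniformly for $u$
near $E_0$,
\begin{equation}
\label{om2}
c_n\bigl[\E\,\omega(u)^2\bigr]^{1/2}\le\exp[n\Theta(u)+o(n)] .
\end{equation}

We shall twice use the operation of {\it lowering} a maximum. Put
\begin{equation}
\begin{gathered}
S_t(h,z)=\Bigl(h-\frac tn\,\Omega(z,\cdot)^k,\ z\Bigr),\\
\kappa(h,z)=h(z)-\frac pn\tr\,[-\Hess h(z)]^{-1}.
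\end{gathered}
\end{equation}
In Eq.~(\ref{KR}), $S_t$ replaces $u$ by $u-t/n$, and $\kappa$ is the
$t$--derivative of $\log\omega(u-t/n)$. Let $A$ be an invariant set of
pairs $\xi=(h,z)$ for which $z$ stays a maximum between the times $0$ and
$t$. A change of variable gives
\begin{equation}
\label{low}
\int F\,d\nu\ \ge\ \int_AF(S_t\xi)
\exp\Bigl(\int_0^t\kappa(S_\tau\xi)\,d\tau\Bigr)d\nu(\xi).
\end{equation}

\subsection{The Surroundings of a High Maximum}

The following bound is of one--step replica--symmetry--breaking type. Its
derivation from Slepian's inequality follows an idea of
Stojnic~\cite{sto}.

\begin{lemma}
\label{L2}
Let $X$ be a centered Gaussian field on the unit sphere of $\mathbb{R}^n$
with constant variance $d_0/n$. Suppose that
$\E(X_x-X_y)^2\le d_1|x-y|^2/n$ with $d_1\ge d_0$. Then for all $a',b'>0$,
\[
\E\max X\le\frac12\Bigl[a'd_1+b'd_0
+\frac1{b'}\log\Bigl(1+\frac{b'}{a'}\Bigr)\Bigr].
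\]
\end{lemma}

\begin{proof}
Add to $X$ an independent Gaussian constant of variance $(d_1-d_0)/n$.
Compare the sum with $\sqrt{d_1/n}\,g\cdot x$, where $g$ is a standard
Gaussian vector. The inequalities of Jensen and Slepian give
\[
\exp\bigl[b'n\,\E\max X+\tfrac12b'^2n(d_1-d_0)\bigr]
\le\E\exp\bigl[b'\sqrt{d_1n}\,|g|\bigr].
\]
For $0<\tau<1$, the last exponent is at most
$\tau|g|^2/2+b'^2d_1n/(2\tau)$, and
$\E\exp(\tau|g|^2/2)=(1-\tau)^{-n/2}$. Take $\tau=b'/(a'+b')$.
\end{proof}

By convexity,
$|q^2+t\langle x,y\rangle|^p\ge1-pt(1-\re\langle x,y\rangle)$. Hence
Lemma~\ref{L2} applies to the field~(\ref{band}) with
\[
d_0=1-q^{2p}-pq^{2p-2}t,\qquad d_1=pt(1-q^{2p-2}).
\]
Choose $a'=a/t$ and $b'=b$. The expected maximum of $h_{E_0}$ at fixed $q$
is then at most
\begin{equation}
\label{B}
B(q)=E_0q^p+\frac12\Bigl[ap(1-q^{2p-2})+bd_0+\frac1b\log(1+\zeta t)\Bigr].
\end{equation}
In the Appendix we prove that, for every $k\ge2$,
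\begin{equation}
\label{key}
B(0)=B(1)=E_0,\qquad B(q)<E_0\quad\mbox{for }0<q<1 .
\end{equation}
Lemma~\ref{L2} also applies to $\sqrt{n/(n+2)}\,h$ on the sphere of
$\mathbb{R}^{n+2}$, with $d_0=1$ and $d_1=p$. It gives
$\E\max h\le E_0+o(1)$.

\begin{lemma}
\label{L3}
For each $\delta>0$ there is $c_0>0$ such that, with probability at least
$1-\exp(-c_0n)$,
\begin{gather*}
\|h'\|\le E_0+1,\qquad M\le pE_0-3\gamma,\qquad
\frac pn\tr(pE_0-M)^{-1}\le pa+\frac b4,\\
h_{E_0}(w)\le B(|w_1|)+\delta\quad\mbox{for all }w\in{\cal Z}.
\end{gather*}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E\max h'\le\E\max h$. The first three bounds
follow by concentration from this, from Eq.~(\ref{top}), and from the
semicircle law. Concentration gives the last bound, with $\delta/2$, on any
fixed finite grid of values of $q$. By the first bound, $h_{E_0}$ is
$C$--Lipschitz, so a fine grid suffices.
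\end{proof}

We obtain the matching lower bound on $\max h$ by the truncation idea of
Huang and Sellke~\cite{hua}.

\begin{lemma}
\label{L4}
$\E\max h\to E_0$ as $l\to\infty$.
\end{lemma}

\begin{proof}
Fix a small $\tau>0$ and let $E_0+\tau\le u\le E_0+2\tau$. On the event of
Lemma~\ref{L3} we have $h_u(w)\le u+\delta-\tau(1-|w_1|^p)$. Thus $h_u<u$
outside a ball around $e$ whose radius tends to zero with $\delta$. For
small $\delta$, the Hessian bound and the bound on third derivatives give
$h_u<u$ in the punctured ball as well. So $e$ is the unique global maximum.
With probability tending to one we also have
$c_n\omega(u)\ge\exp[n\Theta(u)-o(n)]$, by the semicircle law and the bound
on $M$.

Now count only global maxima in Eq.~(\ref{KR}). Since $\Theta(E_0)=0$ and
$\tau$ is arbitrary, we get $\Pr\{\max h\ge E_0\}\ge\exp[-o(n)]$. By
concentration, this forces $\liminf\E\max h\ge E_0$.
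\end{proof}

\subsection{Islands and Peaks}

Given $\epsilon,\eta>0$, we call $h\in{\cal P}_k$ {\it regular} if
$\|h\|\le E_0+1$ and if all $w,w'$ in ${\cal U}=\{h\ge E_0-4\eta\}$ satisfy
\begin{equation}
\label{reg}
\Omega(w,w')\notin[\epsilon,1-\epsilon],\qquad
\Hess h(w)\le-\gamma,\qquad\kappa(h,w)\ge b/2 .
\end{equation}
We call $h$ {\it stably regular} if every $g\in{\cal P}_k$ with
$\|g-h\|\le n^{-1/2}$ is regular.

\begin{lemma}
\label{L5}
For each small $\epsilon$ and all sufficiently small $\eta$, with
probability at least $1-\exp(-cn)$ the function $h$ is stably regular and
$|\max h-E_0|\le\eta/2$.
\end{lemma}

\begin{proof}
The claim on $\max h$, and the same claim for $-h$, follow from
Lemma~\ref{L4} and concentration. Choose $\epsilon'$ much smaller than
$\epsilon^2$. By Eq.~(\ref{key}) there is $\delta>0$ such that
$B(q)\le E_0-2\delta$ for $\epsilon'\le q^2\le1-\epsilon'$. Take $c_0$ from
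Lemma~\ref{L3}. Let $\eta<\delta/10$ be so small that $\Theta(u)\le c_0/4$
for $|u-E_0|\le5\eta$.

Consider the maxima with heights in this range at which the conclusions of
Lemma~\ref{L3} fail. By Eqs.~(\ref{KR}), (\ref{om2}) and the
Cauchy--Schwarz inequality, their expected number is at most
$\exp[-c_0n/4+o(n)]$. We may therefore assume that every maximum $z$ in
${\cal U}'=\{h\ge E_0-5\eta\}$ satisfies these conclusions. For small
$\eta$ they imply $\Hess h(z)\le-2\gamma$, $\kappa(h,z)\ge2b/3$, and
\[
h(w)\le E_0-\delta+5\eta<E_0-5\eta\quad\mbox{whenever }
\epsilon'\le\Omega(z,w)\le1-\epsilon' .
\]

Let $w,w'\in{\cal U}'$, and let $z$ be the highest point of the connected
component of $w$ in ${\cal U}'$. Then $\Omega(z,w)>1-\epsilon'$ and
$\Omega(z,w')\notin[\epsilon',1-\epsilon']$. On passing from $z$ to $w$,
the overlap with $w'$, the eigenvalues of the Hessian, and $\kappa$ change
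by at most $C\sqrt{\epsilon'}$, with $C$ depending only on $k$. So
Eq.~(\ref{reg}) holds on ${\cal U}'$, with a margin independent of $n$. A
perturbation of size $n^{-1/2}$ does not exhaust this margin.
\end{proof}

The bound on third derivatives provides a number $r_0>0$, depending only on
$k$, with the following property. If $\|g\|\le E_0+2$, then a critical
point of $g\in{\cal P}_k$ with Hessian at most $-\gamma/2$ has no other
critical point within distance $r_0$. We take
$\arcsin\sqrt\epsilon<r_0$.

For regular $h$, the relation $\Omega(w,w')>1-\epsilon$ is an equivalence
relation on ${\cal U}$. We call its classes {\it islands}. Each island
contains exactly one critical point, namely its highest point, which we
call its {\it peak}. Let ${\cal M}$ be the set of peaks. Distinct peaks
have overlap below $\epsilon$, so $|{\cal M}|\le3^{2l}$ by a packing
argument.

\begin{lemma}
\label{L6}
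For small $\eta$, with probability at least $1-\exp(-cn)$ there are at
least $\exp(cn)$ peaks of height at least $E_0-\eta$.
\end{lemma}

\begin{proof}
Let $Y(g)$ count the maxima of $g$ with height at least $E_0-\eta$ and
Hessian at most $-\gamma/2$. Let $A$ consist of the pairs $(h,z)$ with $h$
regular, $Y(h)\le L$ and $h(z)\ge E_0-\eta/2$. Lower $z$ for the time
$t=\eta n/2$, and let $g\le h$ be the resulting function. Along the way the
Hessian at $z$ stays below $-\gamma/2$, and $\kappa\ge b/4$. So $z$ is
counted in $Y(g)$.

The maxima counted in $Y(g)$ lie in $\{h\ge E_0-\eta\}$ and are
$r_0$--separated. They lie in distinct islands of $h$, and hence
$Y(g)\le L$. In Eq.~(\ref{low}), let $F$ indicate that the point is counted
in $Y$ and that $Y\le L$. This gives $L\ge\exp(b\eta n/8)\,\nu(A)$. Take
$L=\exp(b\eta n/16)$ and use Lemma~\ref{L5}.
\end{proof}

\section{Fock--Space Localization}
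\label{loc}

For an orbital $z$, let $P_z$ project onto $\hat m_z\ge(1-3\epsilon)m$. The
range of $P_z$ has dimension at most $(4\epsilon)^{l-1}N$.

\begin{theorem}
\label{T1}
Fix $k\ge2$ and a sufficiently small $\epsilon>0$. There are
$\eta,c,\rho_0,l_0>0$ such that for $l\ge l_0$ and $m\ge\rho_0l$ the
following holds for BEGUE($k$) with probability at least $1-e^{-cl}$. We
have $|\lambda_1/n-E_0|\le2\eta/3$, and there is a set ${\cal M}$ of
orbitals with pairwise overlaps below $\epsilon$ such that:

(a) Every normalized eigenvector $\psi$ with eigenvalue at least
$(E_0-\eta)n$ belongs to one $z\in{\cal M}$, in the sense that
\[
\|(1-P_z)\psi\|\le e^{-cm},\qquad
\|P_{z'}\psi\|\le e^{-cm}\quad\mbox{for all other }z'\in{\cal M}.
\]

(b) In this eigenvector, the occupation--number states with
$\sum_j|m_j/m-|z_j|^2|>5\sqrt\epsilon$ have total weight at most $e^{-cm}$.

(c) At least $e^{cl}$ different orbitals occur in (a).
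\end{theorem}

By (c), there are eigenvectors with exponentially close energies and
macroscopically different values of the one--body operator $\hat m_z$. So
eigenstate thermalization fails in the window.

For the proof, take $\eta$ and ${\cal M}$ from Section~\ref{lan}, and let
$h$ be regular. Lemma~\ref{L1} gives $\|H\|\le Cn$ and
$\max h\le\lambda_1/n\le\max h+Cl/m$. With Lemma~\ref{L5}, this proves the
claim on $\lambda_1$.

\subsection{Decay under the Barrier}

Fix a peak $z$. Write $P=P_z$, let $Q$ project onto
$\hat m_z\le3\epsilon m$, and put $R=1-P-Q$. Let $\Pi$ project onto
$2\epsilon m\le\hat m_z\le(1-2\epsilon)m$. By regularity, $h<E_0-4\eta$
where $\epsilon\le\Omega(z,\cdot)\le1-\epsilon$, and $h\le h(z)$ where
$\Omega(z,\cdot)\ge\epsilon$. Lemma~\ref{L1}(a) and Eq.~(\ref{beta}) give,
for large $\rho_0$,
\begin{equation}
\label{bar}
\Pi H\Pi\le(E_0-\tfrac72\eta)\,n\,\Pi,\qquad
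PHP\le(h(z)+\tfrac12\eta)\,n\,P .
\end{equation}

Let $H\psi=\lambda\psi$ with $\|\psi\|=1$ and $\lambda\ge(E_0-3\eta)n$. On
the range of $\Pi$ put $A=\Pi H\Pi+\|H\|$, and let
$\lambda'=\lambda+\|H\|$. Then $0\le A\le(1-c)\lambda'$, and
\[
\Pi\psi=\sum_{j\ge0}\frac{A^j}{\lambda'^{\,j+1}}\,\Pi H(1-\Pi)\psi .
\]
The operator $H$ changes $\hat m_z$ by at most $k$. Hence $R$ annihilates
the terms with $(j+1)k\le\epsilon m$, and we obtain
\begin{equation}
\label{dec}
\|R\psi\|\le\theta^4,\qquad\theta=e^{-c_1m}.
\end{equation}
Here $c_1>0$ does not depend on $\rho_0$, and we take $c_1<\epsilon^2/2$.
On the other hand, $\log N\le l+l\log(1+m/l)$. We can therefore choose
$\rho_0$ so large that
\begin{equation}
\label{win}
e^{Cn}N^C\le\theta^{-1/2}
\end{equation}
for each of the finitely many constants $C$ that occur in this Section and
the next.

Let $x_1\ge x_2\ge\dots$ be the eigenvalues of $PHP$ on the range of $P$,
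and $y_1\ge y_2\ge\dots$ those of $QHQ$ on the range of $Q$. Let
$\lambda^z_1\ge\lambda^z_2\ge\dots$ be the two lists merged. Since $PHQ=0$,
these are the eigenvalues of the compression of $H$ to the range of $1-R$.
Equations~(\ref{dec}) and~(\ref{win}) yield
\begin{gather}
\label{qm}
\|(PHP-\lambda)P\psi\|\le\theta^3,\qquad
\|(QHQ-\lambda)Q\psi\|\le\theta^3,\\
\label{mm}
\lambda_j^z\le\lambda_j\ \mbox{ always},\qquad
\lambda_j\le\lambda_j^z+\theta^3\ \mbox{ if }\lambda_j\ge(E_0-3\eta)n .
\end{gather}
For the last bound, apply $1-R$ to the span of the first $j$ eigenvectors,
on which $\|R\|\le\sqrt N\theta^4$, and use the min--max principle.

\subsection{Absence of Resonances}

We call a regular $h$ {\it resonant} if $|x_i-y_j|<2\theta^2$ for some peak
and some $i,j$. We bound the probability of this event by an argument of
Wegner type~\cite{weg}.

The operator with symbol $\Omega(z,\cdot)^k$ is
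$W=\binom{\hat m_z}{k}/\binom mk$. For small $\epsilon$,
\begin{equation}
\label{W}
\tfrac34P\le PWP\le P,\qquad 0\le QWQ\le\tfrac14Q .
\end{equation}
In Eq.~(\ref{KR}) the Hamiltonian is $n\hat h'+nuW$. At fixed $h'$, each
difference $x_i-y_j$ therefore increases with $u$ at a rate of at least
$n/2$. The values of $u$ for which a resonance occurs at the given peak
have measure at most $8N^2\theta^2/n$. If $h_u$ is regular, its Hessian is
bounded, and $c_n\omega(u)\le e^{Cn}$. Hence
\begin{equation}
\label{res}
\Pr\{h\mbox{ is regular and resonant}\}\le e^{Cn}N^2\theta^2
\le\theta^{3/2}.
\end{equation}

Let $h$ be regular and not resonant, and let $\psi$ be as above. For each
peak, $\lambda$ is at distance at least $\theta^2$ from all $x_i$ or from
all $y_j$. By Eq.~(\ref{qm}), $\|P\psi\|\le\theta$ or $\|Q\psi\|\le\theta$.

Suppose that the first alternative held for every peak. Then
Eqs.~(\ref{beta}) and~(\ref{dec}) would give
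$\mu_\psi({\cal U})\le C|{\cal M}|\theta$. Lemma~\ref{L1}(a) would give
$\lambda<(E_0-3\eta)n$, a contradiction. So $\|(1-P_z)\psi\|\le2\theta$ for
some peak $z$. By Eq.~(\ref{beta}), $\mu_\psi$ then gives mass at least
$1-C\theta$ to the cap $\Omega(z,\cdot)\ge1-4\epsilon$. The caps of
different peaks are disjoint, so the first alternative holds for all other
peaks. This proves (a), even for $\lambda\ge(E_0-3\eta)n$.

On the cap we have $\sum_j||w_j|^2-|z_j|^2|\le4\sqrt\epsilon$. Under the
Dirichlet law with parameters $(m_j+1)$, the mean of
$\sum_j||w_j|^2-m_j/m|$ is at most $\sqrt{l/m}+2l/m$. This sum is therefore
below $\sqrt\epsilon$ with probability at least $1/2$. So the weight in (b)
is at most twice the Husimi mass outside the cap. This proves (b).

\subsection{Labeling of the Levels}

A {\it label} is a triple $(h,z,i)$ in which $h$ is regular, $z$ is a peak,
and $x_i\ge(E_0-2\eta)n$. Its {\it position} is
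\begin{equation}
r=i+\#\{j:y_j>x_i\},\qquad\mbox{so that }x_i=\lambda^z_r .
\end{equation}

\begin{lemma}
\label{L7}
Let $h$ be regular and not resonant. If $(h,z,i)$ has position $r$, then
the eigenvectors with eigenvalue $\lambda_r$ belong to $z$. Distinct labels
of $h$ have distinct positions. Every $r$ with $\lambda_r\ge(E_0-\eta)n$ is
the position of a label.
\end{lemma}

\begin{proof}
By Eq.~(\ref{mm}), $\lambda_r$ is within $\theta^3$ of $x_i$. It is thus at
distance at least $\theta^2$ from all $y_j$, and Eq.~(\ref{qm}) gives the
first claim. Hence $r$ determines $z$. For fixed $z$, the position
increases strictly with $i$, which gives the second claim.

Conversely, let $\lambda_r\ge(E_0-\eta)n$, with an eigenvector belonging to
$z$. By Eqs.~(\ref{qm}) and~(\ref{mm}), $\lambda_r^z$ is within $3\theta^3$
of the list $(x_i)$. So it is not one of the $y_j$, and it is the $x_i$ of
position $r$.
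\end{proof}

The state $|z^m\rangle$ lies in the range of $P_z$, so $x_1\ge nh(z)$. By
Lemma~\ref{L7}, each peak counted in Lemma~\ref{L6} carries an eigenvector
with eigenvalue at least $(E_0-\eta)n$. This proves (c) and completes the
proof of Theorem~\ref{T1}.

\section{Spectral Statistics}
\label{sta}

Theorem~\ref{T1} alone does not rule out level repulsion. At a given
energy, a single condensate might supply almost all levels. We show that
repulsion nevertheless fails.

\begin{theorem}
\label{T2}
Fix $k\ge2$ and let $\eta$ be as in Theorem~\ref{T1}. There is $c_*>0$,
depending only on $k$, such that the following holds for BEGUE($k$) when
$l$ and $m/l$ are large enough. Let $J\ge1$ be any integer with
$\Pr\{\lambda_J\ge(E_0-\eta)n\}\ge1/2$. Then for $N^{-10}\le s\le1$,
\begin{equation}
\label{lin}
\E\,\#\Bigl\{j<3J:\ \lambda_j-\lambda_{j+1}\le\frac sJ\Bigr\}
\ \ge\ c_*\,s\,J .
\end{equation}
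\end{theorem}

By Theorem~\ref{T1}(c), every $J\le e^{cl}$ is admissible. The unit $1/J$
is the natural one. If the staircase function grows like $e^{-E/T}$, the
mean spacing at level $j$ is $T/j$. Across the window, $\lambda_j$ drops by
at least $\eta n/3$ while $\log j$ grows by at most $\log N$. At fixed
density, the average of $T$ over $\log j$ is thus bounded away from zero.
GUE statistics at such a temperature would give $O(s^3J)$ in
Eq.~(\ref{lin}). Since $s$ can be as small as $N^{-10}$, the conclusion is
insensitive to the unfolding. The expected number of these spacings below
$x$ cannot obey a bound $CJ(x/\Delta)^3$ with any $\Delta\ge N^{-2}$.

The proof has two steps. We lower one peak and show that its levels are
overtaken by many others. We then convert these crossings into small
spacings.

\subsection{Level Crossings}

Extend $\nu$ to labels by summing over $i$, and let $S_t$ leave $i$ fixed.
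Equation~(\ref{low}) remains valid. By Eqs.~(\ref{win}) and~(\ref{res}),
the labels with resonant $h$ have total measure at most $\theta$.
Lemma~\ref{L7} therefore gives
\begin{equation}
\label{mass}
\nu\{\mbox{labels of position}\le2J\}\le2J+\theta\le3J .
\end{equation}
Let $A$ be the set of labels of position at most $J$ for which $h$ is
stably regular and not resonant, and $\lambda_J\ge(E_0-\eta)n$. By
Lemmas~\ref{L5} and~\ref{L7} and the assumption on $J$, we have
$\nu(A)\ge J/3$.

Put $D=(2/b)\log18$. For $\xi\in A$ and $-2\le t\le D$, the triple $S_t\xi$
is again a label. Indeed, $h$ changes by $O(1/n)$ and stays regular, and
$x_i$ changes by $O(1)$. Equation~(\ref{bar}) gives $h(z)\ge E_0-2\eta$, so
$z$ stays a peak. Along the path, $b/2\le\kappa\le E_0+1$.

Now apply Eq.~(\ref{low}) with $t=D$ to the indicator function of the set
in Eq.~(\ref{mass}). The labels $\xi\in A$ for which $S_D\xi$ has position
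at most $2J$ have measure at most $3Je^{-bD/2}=J/6$. Hence
\begin{equation}
\label{Ap}
A'=\{\xi\in A:\ S_D\xi\mbox{ has position}>2J\}
\quad\mbox{satisfies}\quad\nu(A')\ge J/6 .
\end{equation}

\subsection{From Crossings to Spacings}

Put $\delta=s/(4J)$. By Eq.~(\ref{win}), $\delta\ge\theta^3$. We call a
position $r<2J$ {\it crowded} if
\begin{equation}
\label{cro}
\lambda_r-\lambda_{r+j}\le2j\delta\quad\mbox{for some }1\le j\le J .
\end{equation}
We claim that, for each $\xi\in A'$, the position of $S_t\xi$ is crowded
for a set of times $t\in[-2,D]$ of measure at least $J\delta$.

Under $S_t$ the Hamiltonian becomes $H-tW$. For $1\le\alpha\le J$ put
\[
d_\alpha(t)=y_{J-i+\alpha}(t)-x_i(t).
\]
These numbers are non--increasing in $\alpha$. By the definition of $A'$,
we have $d_\alpha(0)\le0<d_\alpha(D)$. By Eq.~(\ref{W}), each $d_\alpha$
increases in $t$ at a rate between $1/2$ and $1$. Several crossings may
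occur almost simultaneously. To separate them we define
\[
\tilde d_\alpha=\max_{\alpha\le\alpha'\le J}
\bigl[d_{\alpha'}+(\alpha'-\alpha)\delta\bigr].
\]
These functions obey the same bounds on their rates, and
$\tilde d_\alpha\ge\tilde d_{\alpha+1}+\delta$. Moreover
$\tilde d_\alpha(-2)\le-1+(J-1)\delta\le-\delta$ and
$\tilde d_\alpha(D)>0$. So the $J$ time intervals
$\{t:-\delta<\tilde d_\alpha(t)<0\}$ lie in $[-2,D]$, are disjoint, and
have length at least $\delta$ each.

Let $t$ lie in the interval with index $\alpha$. Then $d_\alpha<0$, so the
position $r$ of $S_t\xi$ is below $2J$. Let $\alpha'$ attain the maximum in
$\tilde d_\alpha$, and put $j=\alpha'-\alpha+1$. The $j$ numbers
$d_\alpha,\dots,d_{\alpha'}$ lie in $(-j\delta,0)$. Hence
$\lambda^z_{r+j}>\lambda_r^z-j\delta$, and Eq.~(\ref{mm}) gives
Eq.~(\ref{cro}). The claim is proved.

Let ${\cal C}$ be the set of labels with crowded position. Integrate
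Eq.~(\ref{low}) over $t\in[-2,D]$. The claim and Eq.~(\ref{Ap}) give
\[
(D+2)\,\nu({\cal C})\ \ge\ e^{-2(E_0+1)}J\delta\,\nu(A')
\ \ge\ e^{-2(E_0+1)}\,\frac{sJ}{24}.
\]
By Lemma~\ref{L7}, the expected number of crowded positions is at least
$\nu({\cal C})-\theta$. By Eq.~(\ref{win}), this is at least
$\nu({\cal C})/2$.

Finally, take the smallest crowded $r$, with a corresponding $j$. Of the
$j$ spacings with indices $r,\dots,r+j-1$, at least half are at most
$4\delta=s/J$. Repeat with the smallest crowded position not below $r+j$,
and so on. The resulting blocks of indices are disjoint, lie below $3J$,
and cover all crowded positions. So the number of spacings counted in
Eq.~(\ref{lin}) is at least half the number of crowded positions. This
proves Theorem~\ref{T2}.

\section{Absence of Condensation at High Temperature}
\label{hig}

\begin{theorem}
\label{T3}
Fix $k\ge2$ and $\epsilon>0$. There are $c,\rho_0,l_0>0$ such that for
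$l\ge l_0$ and $m\ge\rho_0l$ the following holds for BEGUE($k$) with
probability at least $1-e^{-cl}$. Every orthonormal eigenbasis of $H$
contains at most $e^{-cl}N$ vectors with condensate fraction above
$\epsilon$.
\end{theorem}

At temperature $T$, the exceptional vectors have total Gibbs weight at most
$\exp(-cl+2\|H\|/|T|)$. This is exponentially small once $|T|$ exceeds a
constant.

\subsection{Decay of Classical Correlations}

Let $z_t$ solve $\dot z=X(z)=-i\,\partial h/\partial\bar z$ with $z_0=z$.
The flow preserves the unit sphere and its uniform measure. For $t_0>0$ put
\[
\Xi(z)=\frac1{t_0^2}\int_0^{t_0}\!\!\int_0^{t_0}\Omega(z_s,z_t)\,ds\,dt .
\]

\begin{lemma}
\label{L8}
Let $z$ be uniform and independent of $h$. For each $\delta>0$ there are
$t_0,c>0$ such that $\Pr\{\Xi>\delta\}\le e^{-cn}$ for large $l$.
\end{lemma}

The proof passes through Kraichnan's direct--interaction
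equation~\cite{kra}, which we derive for the case at hand. See
Ref.~\cite{bdg} for a rigorous analogue in Langevin dynamics.

\begin{proof}
Put $q_t=\langle z,z_t\rangle$ and $G_l(t)=\E q_t$. By stationarity, $G_l$
is positive definite. Since $h\to-h$ reverses time, $G_l$ is real and even.

Fix a bounded time interval. On the convex set $\|h\|\le E_0+1$, Gronwall's
inequality shows that $q_t$ and $\Xi$ are $C$--Lipschitz in $z$, and
$Cn^{-1/2}$--Lipschitz in $v$ for the Hilbert--Schmidt norm. The complement
of this set has probability at most $e^{-cn}$. By concentration for the
Gaussian measure and on the sphere, $q_t$ and $\Xi$ deviate from their
means by any fixed amount only with exponentially small probability. It
remains to make $\E\,\Xi$ small.

Write $h=n^{-1/2}\sum_\alpha g_\alpha f_\alpha$ with independent standard
Gaussians $g_\alpha$, and put
$X_\alpha=-i\,\partial f_\alpha/\partial\bar z$. Let $K_{t,s}$ be the
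Jacobian of the flow from time $s$ to time $t$, and let $K'_{t,s}$ be its
complex--linear part. The bound $\|K_{t,s}\|\le\exp[C\|h\|(t-s)]$ shows
that its norm has bounded moments. Stationarity and Gaussian integration by
parts give
\[
\dot G_l(t)=-\E\langle X(z),z_t\rangle
=-\frac1n\int_0^t\E\sum_\alpha
\langle X_\alpha(z),K_{t,s}X_\alpha(z_s)\rangle\,ds .
\]
Differentiate the identity
$\sum_\alpha f_\alpha(z)f_\alpha(w)=|\langle z,w\rangle|^{2k}$. Up to
matrices of rank one and bounded norm,
\[
\sum_\alpha X_\alpha(z_s)X_\alpha(z)^\dagger=k|q_s|^{2k-2}q_s\,{\bf 1},
\qquad\sum_\alpha X_\alpha(z_s)X_\alpha(z)^{T}=0 .
\]
The integrand therefore equals
$k\,\E[|q_s|^{2k-2}q_s\tr K'_{t,s}]+O(1)$. By concentration, replacing
$q_s$ by $G_l(s)$ costs $o(n)$.

For a smooth map $F:\mathbb{C}^l\to\mathbb{C}^l$, apply the divergence
theorem on the sphere to $F$ and $iF$. It shows that the spherical means of
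$\sum_j\partial F_j/\partial z_j$ and $l\langle z,F\rangle$ differ by at
most $C\max(|F|+\|DF\|)$. Hence $\E\tr K'_{t,s}=l\,G_l(t-s)+O(1)$. By
compactness and Gronwall's inequality, $G_l$ converges locally uniformly to
the solution of
\begin{equation}
\label{dia}
\dot G(t)=-\frac k2\int_0^tG(s)^{2k-1}G(t-s)\,ds,\qquad G(0)=1 .
\end{equation}

The function $G$ is the Fourier transform of a symmetric probability
measure $\pi$. We show that $\pi$ has no atoms. Let $\tilde G$ and
$\tilde\Sigma$ be the Laplace transforms of $G$ and $G^{2k-1}$.
Equation~(\ref{dia}) reads
$w\tilde G(w)-1=-\frac k2\tilde\Sigma(w)\tilde G(w)$. Put $w=x+iy$,
multiply by $x^2$, and let $x\downarrow0$. We find
$\pi\{y\}\,\pi^{*(2k-1)}\{y\}=0$. By symmetry of $\pi$, the second factor
is at least $\pi\{y\}^{2k-1}$. So $\pi\{y\}=0$. Wiener's theorem now gives
\[
\limsup_{l\to\infty}\E\,\Xi\le\frac2{t_0}\int_0^{t_0}G(t)^2dt
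\longrightarrow0\qquad(t_0\to\infty).\qedhere
\]
\end{proof}

\subsection{Consequences for the Eigenvectors}

Choose $t_0$ from Lemma~\ref{L8} with $\delta=\epsilon^2/16$. With
probability at least $1-e^{-cn}$, we have $\|h\|\le E_0+1$, and the set
${\cal E}=\{\Xi>\epsilon^2/16\}\subset{\cal Z}$ has measure at most
$e^{-cn}$.

Let $\psi$ be a normalized eigenvector with
$\langle\psi|\hat m_\phi|\psi\rangle>\epsilon m$ for some orbital $\phi$.
Put $f=\Omega(\phi,\cdot)$, so that $\hat f=\hat m_\phi/m$. Let
$\bar f(z)=t_0^{-1}\int_0^{t_0}f(z_t)dt$ be its time average.

The operator ${\cal L}={\cal L}_h$ maps ${\cal P}_d$ into
${\cal P}_{d+k-1}$. Bernstein's inequality on great circles gives
$\|{\cal L}g\|\le Cd\|g\|$. Hence $\|{\cal L}^jf\|\le C^jj!$. The function
$t\mapsto f(z_t)$ is therefore holomorphic and bounded by $2$ in a strip
whose width depends only on $k$. Map the strip conformally onto the unit
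disk, with $0$ going to $0$, and truncate the Taylor series in the disk
variable. This gives numbers $j_0$ and $a_1,\dots,a_{j_0}$, depending only
on $k,t_0,\epsilon$, such that
\[
\Bigl\|\bar f-f-\sum_{j=1}^{j_0}a_j{\cal L}^jf\Bigr\|\le\frac\epsilon4 .
\]
Both parts of Lemma~\ref{L1} now yield
$\int\bar f\,d\mu_\psi\ge3\epsilon/4-Cl/m\ge\epsilon/2$.

On the other hand, $\bar f(z)=\langle\phi,\Gamma\phi\rangle$ with
$\Gamma=t_0^{-1}\int_0^{t_0}z_tz_t^\dagger dt$, and $\tr\Gamma^2=\Xi(z)$.
So $\bar f\le\epsilon/4$ outside ${\cal E}$, and $\bar f\le1$ everywhere.
It follows that $\mu_\psi({\cal E})\ge\epsilon/4$. The Husimi measures of
an orthonormal basis add up to $N\,dz$. Hence the basis contains at most
$4Ne^{-cn}/\epsilon$ such vectors. This proves Theorem~\ref{T3}.

\section{Conclusions}
\label{con}

Fock--space localization and the failure of level repulsion, first seen for
two levels in Ref.~\cite{asa}, persist in the unitary ensemble as
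$l\to\infty$. They occur for every fixed rank $k\ge2$ and every
sufficiently high density. At both ends of the spectrum, over an extensive
range of energies, all eigenvectors are almost pure condensates. At high
temperature, typical eigenvectors have a small condensate fraction. The
localized states are exponentially many, but they form an exponentially
small part of the spectrum. Our results therefore do not conflict with
simulations that find RMT fluctuations near its center.

We have not shown that a single sharp mobility edge separates the two
regimes, and we have not estimated $\eta$ or $\rho_0$. Theorem~\ref{T2} is
a lower bound in expectation and does not identify the spacing
distribution. Theorem~\ref{T3} does not imply Wigner--Dyson statistics. The
orthogonal ensemble, whose landscape is not homogeneous, is not treated. We
conjecture that for $m/l\to\infty$ localization ends at the energy at which
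the islands of $h$ merge.

\section*{Appendix: Proof of the Inequality~(\ref{key})}

The equation for $\zeta$ can be written as
$\int_0^1(1-s)(1+\zeta s)^{-1}ds=1/p$. The left--hand side decreases from
$1/2$ to $0$, so the solution is unique. Put $x=2p-4\ge4$. The claim
$\zeta\ge x$ is equivalent to
\[
\log(1+x)-\frac{x(3x+4)}{(x+1)(x+4)}\ge0 .
\]
At $x=4$ this expression equals $\log5-8/5>0$. Its derivative is
$x^2(x-2)/[(x+1)(x+4)]^2$, which is positive for $x\ge4$. Hence
$\zeta\ge2p-4$.

Clearly $B(1)=E_0$. Equation~(\ref{zeta}) gives
$b^{-1}\log(1+\zeta)=a(p+\zeta)=E_0$, so $B(0)=E_0$ as well. Put
$w=q^{p-2}(1+\zeta t)$, where $t=1-q^2$. Differentiating Eq.~(\ref{B}), we
find
\begin{align*}
B'(q)&=apq\Bigl[(p+\zeta)q^{p-2}-(p-1)q^{2p-4}(1+\zeta t)
-\frac{1+\zeta}{1+\zeta t}\Bigr]\\
&=\frac{apq}{1+\zeta t}\,(w-1)\,\bigl[1+\zeta-(p-1)w\bigr].
\end{align*}
The function $w(q)$ rises from $0$ to its maximum at $q_*$ and then falls
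to $w(1)=1$. Here
\[
q_*^2=\frac{(1+\zeta)(p-2)}{\zeta p}\le1-\frac3{2p},\qquad
w(q_*)=\frac{2(1+\zeta)}p\,q_*^{p-2}.
\]
Using $\log(1-y)\le-y-y^2/2$, we obtain for $p\ge4$
\begin{align*}
\log\frac{(p-1)w(q_*)}{1+\zeta}
&\le\log2+\log\Bigl(1-\frac1p\Bigr)
+\Bigl(\frac p2-1\Bigr)\log\Bigl(1-\frac3{2p}\Bigr)\\
&\le\log2-\frac34-\frac1{16p}+\frac5{8p^2}<0 .
\end{align*}
The last factor of $B'$ is thus positive on $(0,1)$. The factor $w-1$
changes sign exactly once, from negative to positive. So $B$ first
decreases strictly and then increases strictly, which proves
Eq.~(\ref{key}).

\end{document}
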